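# Minimax Limits of Sampling by Leverage Scores Alone for the Minimum Volume Covering Ellipsoid Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Volume Covering Ellipsoid (MVCE) of $n$ points in $\mathbb R^d$ can be approximated by keeping $s$ points chosen by their leverage scores. We determine how well any rule that sees only these scores can do. Let $\rho=s/n$ and $L=\log(n/s)$, and suppose that $L\to\infty$, $d\ge L^2$ and $s\ge L^6d\log d$. Then the best D-efficiency that such a rule can guarantee is $(e^2+o(1))\rho L^2$. It is attained by sampling probabilities that are logarithmic in the scores, apart from a small linear term. The usual proportional probabilities guarantee only $(e+o(1))\rho L$. We also treat each vector of scores separately. For $s\ge C_0d\log d$, a linear program gives the best guaranteed optimality gap, up to a factor of two in $s$ and an additive $O(d+\sqrt d\,L)$. Consequently, under a power law decay with exponent below one, and in any sufficiently large fixed dimension, every such rule needs $\Omega(n)$ points for a bounded gap.

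## 1 Introduction

The MVCE problem asks for the smallest ellipsoid containing a finite set of points. It is used in outlier detection, clustering and computational geometry, and its dual is the D-optimal design problem [17].

When $n\gg d$, it is natural to solve the problem on a subset of the points. Good subsets of size independent of $n$ exist, and can be found by repeatedly examining the data [12]. Near-optimal designs can also be computed from the leverage scores of a sequence of reweighted data matrices [4]. A simpler strategy computes the scores once and uses nothing else. One can keep the rows of highest score [15], or sample rows with probabilities proportional to their scores [6]. The first rule is optimal for a related subsampling problem with elliptically distributed data [7]. Sampling rules of the second kind have known limitations for coordinatewise regression error [16] and for $\ell_p$ embeddings [13].

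Harris, Eshragh, Lamichhane, Shaw-Carmody and Stojanovski [8] applied this strategy to the MVCE problem. Their sample is small when the scores follow a power law with exponent above one. They leave two tasks for future work: removing that assumption, and analysing other sampling methods, in particular randomised leverage score sampling. We determine how far both tasks can be taken by rules that use only the scores.

Sections 2 and 3 set up the problem and the class of samplers, and Section 4 presents our sampler. Section 5 treats the worst case over all data, Section 6 treats prescribed scores, and Section 7 specialises to power laws. Section 8 concludes. The longer proofs are in Appendices A, B and C.

### 1.1 Contributions

We prove a lower bound on the optimality gap of every deterministic or randomised sampler that sees only the scores. In the asymptotic regime stated in the abstract, a new sampler matches this bound, including the constant $e^2$. In the same regime we find the worst-case efficiency of proportional sampling, which is smaller by a factor of $(e+o(1))L$ (Theorem 5.2).

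We then give upper and lower bounds for every vector of scores, which match up to the errors stated in the abstract (Theorem 6.1). They show that no choice of sampler allows the power law exponent in [8] to be lowered below one, once $d$ is large enough in terms of the exponent (Corollary 7.1). We know of no earlier lower bound for the MVCE problem that covers this class of samplers.

### 1.2 Limitations

The lower bounds do not apply to algorithms that inspect the directions of the rows or recompute scores after reweighting.

Theorem 5.2 is asymptotic, and we report no experiments. Theorem 6.1 is not asymptotic, but its error is at least of order $d$. It therefore says nothing about smaller gaps or exact recovery.

**Notation.** Logarithms are natural, and $\log^+y=\max\{0,\log y\}$. The $j$th coordinate vector is $\mathbf e_j$, and $\preceq$ is the positive semidefinite order. Functions of symmetric matrices act on the eigenvalues. The matrix $X_S$ consists of the rows of $X$ indexed by $S$. Constants in $O(\cdot)$ are absolute.

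## 2 The minimum volume covering ellipsoid problem

Let $X\in\mathbb R^{n\times d}$ have rank $d\ge2$ and nonzero rows $x_1^\top,\dots,x_n^\top$. As in [8], ellipsoids are centred at the origin. For $S\subseteq[n]$, the dual problem on $S$ has value
$$g_S^*=\max\Big\{\log\det\sum_{i\in S}u_ix_ix_i^\top:\ u\ge0,\ \sum_{i\in S}u_i=1\Big\}.$$
The *optimality gap* and the *D-efficiency* of $S$ are
$$\Delta(S)=g^*_{[n]}-g_S^*,\qquad \operatorname{eff}(S)=e^{-\Delta(S)/d}.$$
The gap is infinite if $X_S$ has rank below $d$. It cannot increase when $S$ grows.

**Proposition 2.1** ([11]; see also [17]). *Suppose that $X_S$ has rank $d$. Let $u$ be optimal on $S$, and put $W_S=d\sum_iu_ix_ix_i^\top$. Then $\{x:x^\top W_S^{-1}x\le1\}$ is the MVCE of the rows in $S$, and every row with $u_i>0$ lies on its boundary.*

Write $W=W_{[n]}$. Then $\Delta(S)=\log\det W-\log\det W_S$, which is twice the logarithm of the volume ratio of the two ellipsoids. By the definition of $g_S^*$,
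$$\det\sum_{i\in S}w_ix_ix_i^\top\le(\kappa/d)^d\det W_S\qquad\text{if } w\ge0,\ \sum_iw_i\le\kappa.\tag{1}$$
Fix an optimal design $u$ on $[n]$, and put $c_i=du_i$ and $v_i=W^{-1/2}x_i$. Then
$$\sum_ic_i=d,\qquad\sum_ic_iv_iv_i^\top=I,\qquad\|v_i\|=1\text{ if }c_i>0.\tag{2}$$
In particular, $c_i\le1$.

## 3 Sampling using leverage scores

The leverage score of row $i$ is $\ell_i=x_i^\top(X^\top X)^{-1}x_i$. We call any vector $\ell\in(0,1]^n$ with sum $d$ a *profile*. Scores and gaps are unchanged by an invertible linear change of coordinates. We therefore assume that $X^\top X=I$, so that $\ell_i=\|x_i\|^2$.

### 3.1 Score-based samplers

A *score-based sampler* assigns to each profile a probability distribution on subsets $S\subseteq[n]$. Its choices for different rows may be dependent, and its running time is unrestricted. Uniform sampling and keeping the $s$ highest scores are examples. So is *proportional sampling*, which keeps each row independently with probability $\min\{1,s\ell_i/d\}$.

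All our hard instances satisfy $X^\top X=I$. Our lower bounds thus remain valid if the sampler is also given $X^\top X$ and the row norms.

## 4 Our approach

From now on, $\rho=s/n$ and $L=\log(n/s)$. The following heuristic motivates our sampler. Suppose that one long row determines the extent of the data along an axis, while the other rows on that axis have score about $d/n$. Missing the long row costs about $\log(n\ell_i/d)$, which is close to $L$ for the rows that matter. Multiplying its score by $e$ raises this cost by one. An increase of $1/L$ in its sampling probability compensates for that. So the probability should grow with the logarithm of the score.

**Algorithm 1** (Logarithmic leverage score sampling).

*Input:* a profile $\ell$ and a budget $s$ with $L>3$.

1. Find $\tau>0$ such that $\sum_i\log^+(\ell_i/\tau)=(L-3)s$.
2. Keep each row $i$ independently with probability
$$\pi_i(\tau)=\min\Big\{1,\ \frac1L\Big(\log^+\frac{\ell_i}\tau+\frac{2s\ell_i}d\Big)\Big\}.$$

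*Output:* the set $S$ of kept rows.

The size of $S$ has mean at most $s-s/L$ and variance at most $s$. Hence
$$\Pr(|S|>s)\le L^2/s.\tag{3}$$

### 4.1 Computational complexity

The sum in Step 1 is continuous and piecewise linear in $\log\tau$, and decreases from infinity to zero. Thus $\tau$ exists and can be found by sorting. Algorithm 1 takes $O(n\log n)$ operations, after the $O(nd^2)$ needed for exact scores.

### 4.2 Comparison with the work of Harris et al.

The algorithm of [8] discards the lowest rows as long as their total score is below a threshold $\varepsilon<1$. It may therefore keep almost all rows. We fix the budget and ask for the best possible gap.

We do not use the final gap bound in [8, Theorem 6.1], which does not hold as stated. Take $N$ copies each of $(1,1)$ and $(1,-1)$, together with $(0,10)$ and $(1.3,0)$. For large $N$ and $\varepsilon=1/N$, only the last row is discarded. Then $\det W\ge169$ and $\det W_S\le100/0.99$. So the gap exceeds $1/2$, whereas the stated bound can be made arbitrarily small.

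## 5 Worst-case optimality gap

In this section and in Appendix A, we assume that
$$L\to\infty,\qquad d\ge L^2,\qquad s\ge L^6d\log d.\tag{R}$$
"With high probability" means with probability $1-o(1)$. All $o(\cdot)$ terms are uniform in the data and the sampler.

We begin with the hard instance, whose rows all lie on coordinate axes. For such data, an optimal design gives weight $1/d$ to a longest row on each axis. Hence $\Delta(S)$ is a sum of nonnegative terms, one for each axis. The term is the logarithm of the ratio between the largest score on that axis and the largest sampled score on it.

Let $k=\lceil d/L\rceil$ and $N=\lceil sL/k\rceil$.

- On each of the first $k$ axes, place $N$ *decoy* rows of squared length $1/N$.
- On each remaining axis $j$, place one *planted* row of squared length $1/N$, and $n_j$ short rows of squared length $(1-1/N)/n_j$.

Choose the $n_j$ as equal as possible so that there are $n$ rows. Then $X^\top X=I$. Under (R) we have $k\sim d/L$, $N\sim sL^2/d$ and $n_j\sim n/d$. Each planted row that is missed contributes at least
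$$\log(n_j/N)=L-2\log L+o(1)$$
to the gap.

Now permute the planted and decoy rows uniformly at random. This does not change the profile. For a fixed set $S$ with $|S|\le s$, the number of planted rows in $S$ is hypergeometric, with mean and variance at most $ds/(kN)\le d/L$. Since $d/L\to\infty$, this number is at most $(1+o(1))d/L$ with high probability. In that case,
$$\frac{\Delta(S)}d\ge\Big(1-\frac{2+o(1)}L\Big)\big(L-2\log L+o(1)\big)=L-2\log L-2-o(1).\tag{4}$$
The rule that keeps the $s$ highest scores does worse here. It keeps no short rows, so with high probability it misses an axis and has infinite gap.

For the converse we need the following guarantee, which holds for arbitrary data.

**Proposition 5.1.** *Assume (R). Let $d/(sL^3)\le\tau\le Ld/s$, and put $\sigma=\sum_{i:\ell_i>\tau}\ell_i$. Keep the rows independently with probabilities at least $\pi_i(\tau)$. Then, with high probability,*
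$$\frac{\Delta(S)}d\le\max\Big\{\log\frac{\tau n}d-\frac\sigma d(L-4\log L)+o(1),\ \ L-3\log L\Big\}.$$

*Proof.* See Appendix A. ∎

The negative term says that rows of high score occupy directions that could otherwise hide planted rows. Combining the proposition with (4) gives our first main result.

**Theorem 5.2.** *Assume (R).*

1. *For every score-based sampler there is a matrix $X$ on which, with high probability, either $|S|>s$ or $\operatorname{eff}(S)\le(e^2+o(1))\rho L^2$.*
2. *On every $X$, Algorithm 1 has $|S|\le s$ and $\operatorname{eff}(S)\ge(e^2-o(1))\rho L^2$ with high probability.*
3. *On every $X$, proportional sampling has $\operatorname{eff}(S)\ge(e-o(1))\rho L$ with high probability. On some $X$, it has $\operatorname{eff}(S)\le(e+o(1))\rho L$ with high probability.*

*Proof.* For part 1, the output of the sampler is independent of the random permutation above. So, with high probability over both, either $|S|>s$ or (4) holds. By averaging, the same is true for some fixed permutation.

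For part 2, the size bound is (3). If the algorithm finds $\tau<d/(sL^3)$, apply Proposition 5.1 with $d/(sL^3)$ in place of $\tau$. This gives $\Delta(S)/d\le L-3\log L+o(1)$, which suffices.

Otherwise, Step 1 and the inequality $\log^+y\le y/e$ give
$$\tau\le\frac{\sigma}{e(L-3)s}\le\frac{Ld}s.$$
With $y=\sigma/d$, the first term of the maximum in Proposition 5.1 is at most
$$L-1-\log(L-3)+\log y-y(L-4\log L)+o(1).$$
Since $\log y-\lambda y\le-1-\log\lambda$ for $\lambda>0$, this is at most $L-2\log L-2+o(1)$. The second term satisfies the same bound.

For part 3, take $\tau=d/(e(L-2)s)$. The inequality $\log^+y\le y/e$ shows that $\pi_i(\tau)\le\min\{1,s\ell_i/d\}$. Proposition 5.1 then gives $\Delta(S)/d\le L-\log L-1+o(1)$.

For the matching example, use no decoys. Put one planted row of score $d/(sL)$ on every axis, and complete each axis with $n_j\sim n/d$ equal short rows. Each planted row is kept independently with probability $1/L$. So, with high probability,
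$$\frac{\Delta(S)}d\ge\Big(1-\frac{1+o(1)}L\Big)\big(L-\log L+o(1)\big)=L-\log L-1-o(1).\qquad∎$$

## 6 Optimality gap for prescribed scores

We now fix a profile $\ell$. Let $\Gamma(\ell,s)$ be the infimum of the numbers $y$ with the following property: some score-based sampler achieves $|S|\le s$ and $\Delta(S)\le y$ with probability at least $0.9$, on every matrix with profile $\ell$.

The construction of Section 5 suggests a formula for $\Gamma$. Suppose that row $i$ is kept with probability $p_i$. On an axis otherwise filled with rows of score $b$, the most damaging planted row has expected cost
$$h_p(b)=\max_i\,(1-p_i)\log^+(\ell_i/b).$$
Row $j$ fills a fraction $\ell_j$ of an axis. We therefore define
$$\Psi(\ell,p)=\sum_j\ell_j\,h_p(\ell_j),\qquad\Psi^*(\ell,s)=\min\Big\{\Psi(\ell,p):p\in[0,1]^n,\ \sum_ip_i\le s\Big\}.$$
This is a linear program once a variable is introduced for each maximum.

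Two facts have to be proved. First, such plantings can be realised for every profile, although the scores need not split into groups of sum one. Second, rows in general position are no worse than rows on axes.

**Theorem 6.1.** *There are absolute constants $C_0$ and $C$ such that, for every profile $\ell$ and every integer $s$ with $C_0d\log d\le s\le n$,*
$$\Psi^*(\ell,2s)-C(d+\sqrt d\,L)\ \le\ \Gamma(\ell,s)\ \le\ \Psi^*(\ell,s/2)+C(d+\sqrt d\,L).$$

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

When $d\ge L^2$, the additive error changes the D-efficiency only by an absolute constant factor.

## 7 Power law decay

Fix $0<\gamma<1$, and let $\ell_i$ be proportional to $i^{-\gamma}$. Then $\ell_i\le(d/n)(n/i)^\gamma$, so this is a profile whenever $n^{1-\gamma}\ge d$. We have
$$0\le\log(n/i)-\log^+(j/i)\le\log(n/j)$$
and
$$\sum_j\ell_j\log\frac nj\le d\int_0^1x^{-\gamma}\log\frac1x\,dx=\frac d{(1-\gamma)^2}.$$
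Hence $\Psi(\ell,p)$ is within $d/(1-\gamma)^2$ of $\gamma d\max_i(1-p_i)\log(n/i)$.

For $y>0$, put $N=ne^{-y}$. The least value of $\sum_ip_i$ that makes this maximum at most $y$ is
$$\sum_{i<N}\frac{\log(N/i)}{y+\log(N/i)},$$
which lies between $\lfloor N/e\rfloor/(y+1)$ and $N/y$.

Suppose that $L\ge1$. For $y=L-\log L+2$, the sum is at most $2e^{-2}s<s/2$. For $y=L-\log L-3$, if this is positive, the sum is at least $\lfloor e^2sL\rfloor/L>2s$. So for both budgets $s/2$ and $2s$, the optimal maximum lies between these two values of $y$. Theorem 6.1 now gives the following.

**Corollary 7.1.** *Let $0<\gamma<1$, $n^{1-\gamma}\ge d$ and $C_0d\log d\le s\le n/e$. If $\ell_i$ is proportional to $i^{-\gamma}$, then*
$$\Gamma(\ell,s)=\gamma d\,(L-\log L)+O\Big(\frac d{(1-\gamma)^2}+\sqrt d\,L\Big).$$

For fixed $\gamma$ and $d\ge L^2$, the best guaranteed D-efficiency is therefore of order $(\rho L)^\gamma$. For fixed $d$ above a sufficiently large constant multiple of $\gamma^{-2}$, a bounded gap forces $L$ to be bounded. Every score-based sampler then needs $s=\Omega(n)$.

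## 8 Conclusion

Under (R), one set of leverage scores guarantees D-efficiency $(e^2+o(1))\rho L^2$ and no more. Logarithmic sampling attains this value, and proportional sampling does not. For a given profile, the linear program $\Psi^*$ describes what the scores can guarantee, within the errors of Theorem 6.1. It remains open to find a corresponding description for gaps much smaller than $d$, and the sharp constant in fixed dimension.

## A Proof of Proposition 5.1

Put
$$\theta=\frac{Ld}s,\qquad t_i=\min\Big\{1,\frac{\ell_i}\theta\Big\},\qquad p_i=\frac{t_i+\log^+(t_i\theta/\tau)}L.$$
Since $\theta/\tau\le L^4$, we have $p_i\le\bar p:=(1+4\log L)/L$. Note also that $\theta n/d=Le^L$.

Let $S_0$ contain row $i$ with probability $t_i$, and let $T$ contain it with probability $c_ip_i$, with all choices independent. The weights $c_i$ are those of (2). Since $\min\{1,t_i+c_ip_i\}\le\pi_i(\tau)$, we can couple the samples so that $S\supseteq S_0\cup T$. We bound the gap of $S_0$, and then show how much of it $T$ recovers.

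### A.1 The ellipsoid of the first sample

The matrix Chernoff bound [18] states the following. If independent positive semidefinite $d\times d$ matrices have norm at most $\theta$, and their sum has mean $I$, then the sum is $\succeq(1-\epsilon)I$ with probability at least $1-de^{-\epsilon^2/(2\theta)}$.

Apply this with $\epsilon=L^{-2}$ to $\sum_{i\in S_0}x_ix_i^\top/t_i$. The terms with $t_i=1$ are deterministic and can be split into pieces of norm at most $\theta$. By (R), $\theta\le1/(L^5\log d)$. So, with high probability,
$$\sum_{i\in S_0}x_ix_i^\top/t_i\succeq(1-L^{-2})I.\tag{5}$$
Write $W_0=W_{S_0}$ and $Q=W_0^{-1}$. For $i\in S_0$ we have $x_i^\top Qx_i\le1$. The sum $\sum_{i\in S_0}1/t_i$ has mean $n$. Hence (5) and Markov's inequality give, with high probability,
$$\operatorname{tr}Q\le Ln.\tag{6}$$

For $i\in S_0$, Jensen's inequality gives
$$x_i^\top\log(I+\theta Q)\,x_i\le\phi_i:=\ell_i\log(1+\theta/\ell_i).$$
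By (5), therefore,
$$(1-L^{-2})\log\det(I+\theta Q)\le\sum_{i\in S_0}\phi_i/t_i.$$
The function $\log^2(e+y)$ is concave for $y\ge0$, so the right side has variance at most
$$\theta\sum_i\ell_i\log^2(e+\theta/\ell_i)\le\theta d\log^2(e+Le^L)=o(d).$$
Its mean is $\sum_i\phi_i$. We apply Jensen's inequality to the rows with $\ell_i\le\tau$, and use $(d-\sigma)\log\frac d{d-\sigma}\le\sigma$. For large $L$, this gives
$$\begin{aligned}\sum_i\phi_i&\le(d-\sigma)\log\Big(1+\frac{\theta n}{d-\sigma}\Big)+\sigma\log(1+L^4)\\&\le(d-\sigma)\log(1+Le^L)+\sigma+\sigma\log(1+L^4)\\&\le d\log(\theta n/d)-\sigma(L-4\log L)+o(d).\end{aligned}$$
The first term is read as zero if $\sigma=d$. The mean is $O(dL)$, so the factor $1-L^{-2}$ changes the bound by $o(d)$. Thus, with high probability,
$$\log\det(I+\theta Q)\le d\log(\theta n/d)-\sigma(L-4\log L)+o(d).\tag{7}$$
From now on we fix a set $S_0$ satisfying (5), (6) and (7).

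### A.2 The gap of the first sample

The function $\varphi(y)=\log\frac y{y+\theta}$ is concave, and $v_i^\top Wv_i=\ell_i$. By (2) and Jensen's inequality,
$$\log\det W-\log\det(W+\theta I)=\sum_ic_iv_i^\top\varphi(W)v_i\le\sum_ic_i\varphi(\ell_i)\le\sum_ic_i\log t_i.$$

Let $W'=W_0+\theta I$. Every row satisfies $x_i^\top W'^{-1}x_i\le t_i$. For $t_i<1$ this follows from $W'\succeq\theta I$, and for $t_i=1$ it follows from $i\in S_0$. Hence
$$\operatorname{tr}(W'^{-1}W)\le\sum_ic_it_i\le d,\tag{8}$$
and
$$\log\det(W+\theta I)\le\log\det(W+W')\le\log\det W'+\sum_ic_it_i.$$
Also, $\log\det W'-\log\det W_0=\log\det(I+\theta Q)$, and $\log t_i+t_i\le Lp_i+\log(\tau/\theta)$. Combining these facts with (7) yields
$$\Delta(S_0)\le L\sum_ic_ip_i+d\log\frac{\tau n}d-\sigma(L-4\log L)+o(d).\tag{9}$$

### A.3 The gain from the second sample

If $\Delta(S_0)\le d(L-3\log L)$, we are done, so assume otherwise. We show that $T$ removes the first term of (9).

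Let $M=W^{1/2}QW^{1/2}$ have eigenvalues $\mu_j$, so that $\sum_j\log\mu_j=\Delta(S_0)$. The numbers $\sqrt{\mu_j}$ are the singular values of $(Q^{1/2}W'^{1/2})(W'^{-1/2}W^{1/2})$. Their sum is at most the product of the Frobenius norms of the two factors. By (6) and (8),
$$\sum_j\sqrt{\mu_j}\le\sqrt{(d+\theta Ln)\,d}\le2dLe^{L/2}.$$
By concavity,
$$\sum_j\log^+(\mu_je^{-L})\le2\sum_j\log\big(1+\sqrt{\mu_j}\,e^{-L/2}\big)\le2d\log(1+2L).$$
Let $H=\min\{L,\log^+M\}$. Then $0\preceq H\preceq LI$ and $\operatorname{tr}H\ge\Delta(S_0)-2d\log(1+2L)$. Hence
$$\operatorname{tr}(LI-H)=O(d\log L).\tag{10}$$

Put $B=\sum_{i\in T}v_iv_i^\top$ and $\bar B=\min\{B,1\}$. Applying (1) to $W_0+\sum_{i\in T}x_ix_i^\top$ gives
$$\Delta(S)\le\Delta(S_0)+|T|-\log\det(I+MB).$$
For $\|y\|\le1$, Jensen's inequality gives $\log(1+y^\top My)\ge y^\top\log(I+M)y\ge y^\top Hy$. Sum this over $y=\bar B^{1/2}z$, where $z$ runs through an orthonormal eigenbasis of $\bar B^{1/2}M\bar B^{1/2}$. We obtain
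$$\log\det(I+MB)\ge\log\det(I+M\bar B)\ge\operatorname{tr}(\bar BH).$$
Since $\operatorname{tr}B=|T|$, it follows that
$$\Delta(S)\le\Delta(S_0)-L|T|+\Big[\,|T|+\operatorname{tr}\big(B(LI-H)\big)+L\operatorname{tr}(B-\bar B)\Big].\tag{11}$$

The three terms in brackets are nonnegative, and we bound their means. By (2), $\mathbb EB\preceq\bar pI$. So the first has mean at most $\bar pd$, and by (10) the second has mean $O(\bar pd\log L)$.

For the third, let $G$ be the Gram matrix of the unit vectors $v_i$ with $i\in T$. It has the same nonzero eigenvalues as $B$, so $\operatorname{tr}(B-\bar B)\le\sqrt{|T|}\,\|G-I\|_F$. Moreover,
$$\mathbb E\|G-I\|_F^2\le\bar p^2\sum_{i,k}c_ic_k(v_i^\top v_k)^2=\bar p^2d.$$
By the Cauchy–Schwarz inequality, the third term has mean at most $L\bar p^{3/2}d$.

All three means are $o(d)$, so the bracket is $o(d)$ with high probability. Finally, $L|T|$ has mean $L\sum_ic_ip_i$ and variance at most $L^2\bar pd$. This variance is $o(d^2)$, because $d\ge L^2$. The proposition now follows from (9) and (11). ∎

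## B Upper bound in Theorem 6.1

Take $p$ attaining $\Psi^*(\ell,s/2)$, and put $\theta=8d/s$. Raise $p_i$ to one whenever $\ell_i>\theta$. This does not increase $\Psi$, and now $\sum_ip_i\le5s/8$.

The sampler returns $S=S_0\cup S_1$. The set $S_1$ contains each row independently with probability $p_i$. Independently of it, $S_0$ consists of $\lfloor s/4\rfloor$ independent draws from the distribution $\ell/d$. For $C_0$ large, Chebyshev's inequality gives $|S|\le s$ with probability at least $0.99$. Put
$$\Lambda=\log(100\,\theta dn)=L+\log(800d^2).$$

### B.1 A basis inside the first sample

We use the rejection sampling coupling of [5, 2], which builds on [10]. Extend the draws to an infinite sequence. Accept a drawn row $i$ with probability $\operatorname{dist}(x_i,F)^2/\ell_i$, where $F$ is the span of the rows accepted so far.

After $k$ acceptances, a draw is accepted with probability $(d-k)/d$, and the accepted row has law $\operatorname{dist}(x_i,F)^2/(d-k)$. So the final set $Y$ of $d$ rows has law $\det(X_Y)^2$. The number of draws is distributed as the coupon collector's time for $d$ coupons. Thus $Y\subseteq S_0$ with probability at least $1-de^{-\lfloor s/4\rfloor/d}\ge0.99$.

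The set $Y$ is determinantal with kernel $XX^\top$ [10]. In particular, $\Pr(i\in Y)=\ell_i$, and $\Pr(i,k\in Y)\le\ell_i\ell_k$ for $i\ne k$. Hence $\sum_{i\in Y}h_p(\ell_i)$ has mean $\Psi(\ell,p)$. Since $h_p(b)\le\log^+(\theta/b)$, its variance is at most $\sum_i\ell_i\log^2(e+\theta/\ell_i)\le d\Lambda^2$.

Let $G=X_YX_Y^\top$ and $D=\log\big(\prod_{i\in Y}\ell_i/\det G\big)$. Hadamard's inequality gives $D\ge0$, and
$$\mathbb Ee^D\le\sum_{|Z|=d}\prod_{i\in Z}\ell_i\le\frac{d^d}{d!}\le e^d.$$
As in [1], the cofactor formula gives
$$\mathbb E\operatorname{tr}G^{-1}\le n\sum_{|Z|=d-1}\det(X_ZX_Z^\top)=nd.$$
So, with probability at least $0.97$,
$$\sum_{i\in Y}h_p(\ell_i)\le\Psi(\ell,p)+10\sqrt d\,\Lambda,\qquad D\le d+\log100,\qquad\operatorname{tr}G^{-1}\le100\,dn.\tag{12}$$
Fix such a $Y$, and suppose that $Y\subseteq S_0$.

### B.2 A linear bound on the gap

Let $A=X_Y^\top X_Y$. Define $f(T)=\log\det(X_TA^{-1}X_T^\top)$, with $f(\emptyset)=0$. Let $J=\{j_1,\dots,j_m\}$ maximise $f$ over all subsets of $[n]$. Its rows are linearly independent, so $m\le d$. Order them so that $w_k=1-p_{j_k}$ is nonincreasing. Put $J_k=\{j_1,\dots,j_k\}$ and $\alpha_k=f(J_k)-f(J_{k-1})$.

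The number $\alpha_k$ is the logarithm of the squared distance from $A^{-1/2}x_{j_k}$ to the span of its predecessors. Such a distance can only grow when the span shrinks. Therefore
$$0\le f(J)-f(J\setminus\{j_k\})\le\alpha_k\le f(\{j_k\}),\qquad f(J\cap S_1)\ge\sum_{k:\,j_k\in S_1}\alpha_k.$$
If $w_k>0$, then $\ell_{j_k}\le\theta$, and (12) gives $\alpha_k\le\Lambda$.

Apply the Cauchy–Binet formula to $W=\sum_ic_ix_ix_i^\top$, as in [14]. This gives
$$\det W\le\frac{d^d}{d!}\max_{|Z|=d}\det(X_Z)^2\le e^{d+f(J)}\det A.$$
With $T=J\cap S_1$, inequality (1) gives
$$\det W_S\ge2^{-d}\det(A+X_T^\top X_T)\ge2^{-d}e^{f(T)}\det A.$$
Hence
$$\Delta(S)\le2d+\sum_{k:\,j_k\notin S_1}\alpha_k.\tag{13}$$
Given $Y$, the sum has mean $\sum_kw_k\alpha_k$ and variance at most $d\Lambda^2/4$. With probability at least $0.99$, it exceeds its mean by at most $5\sqrt d\,\Lambda$.

### B.3 The mean of the linear bound

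Let $\beta_1\le\dots\le\beta_d$ be the scores of the rows in $Y$. The matrices $A$ and $G$ have the same eigenvalues. The product of the $k$ largest eigenvalues of $A^{-1}$ is therefore at most the sum of the principal minors of $G$ of order $d-k$, divided by $\det G$. By Hadamard's inequality, this is at most
$$\frac{2^d\,\beta_{k+1}\cdots\beta_d}{\det G}=\frac{2^de^D}{\beta_1\cdots\beta_k}.$$
By interlacing, $e^{f(J_k)}$ is at most this quantity times $\det(X_{J_k}X_{J_k}^\top)$. A second use of Hadamard's inequality gives
$$f(J_k)\le\sum_{r\le k}\log(\ell_{j_r}/\beta_r)+d\log2+D.$$
Multiply by $w_k-w_{k+1}\ge0$, where $w_{m+1}=0$, and sum over $k$. This yields
$$\sum_kw_k\alpha_k\le\sum_kw_k\log\frac{\ell_{j_k}}{\beta_k}+d\log2+D\le\sum_{i\in Y}h_p(\ell_i)+d\log2+D.$$
Together with (12) and (13), we obtain $\Delta(S)\le\Psi^*(\ell,s/2)+O(d+\sqrt d\,L)$. The total failure probability is at most $0.06$. ∎

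## C Lower bound in Theorem 6.1

Lay the rows along $[0,d)$ in order of decreasing score, as consecutive half-open intervals of lengths $\ell_i$. Let $b(t)$ be the score of the row covering $t$, and put $b_j=b(j-1)$ for $j\in[d]$. Then
$$\sum_{i:\,\ell_i>b_j}\ell_i\le j-1,\qquad\int_0^d\frac{dt}{b(t)}=n,\qquad b_1\ge\dots\ge b_d\ge\frac1n.\tag{14}$$

### C.1 Planting rows without changing the profile

Our construction cuts the scores into blocks, in the spirit of [3]. We use Horn's theorem [9]: if a real vector is majorised by another, then some real symmetric matrix has the first as its diagonal and the second as its eigenvalues.

**Lemma C.1.** *Let $P\subseteq[d]$, and let $i_j$, for $j\in P$, be distinct rows with $b_j<\ell_{i_j}\le1/2$. There is a matrix $X$ with $X^\top X=I$ and profile $\ell$ such that, for every $S\subseteq[n]$,*
$$\Delta(S)\ge\sum_{j\in P:\ i_j\notin S}\log(\ell_{i_j}/b_j)-2d.$$

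*Proof.* For $j\in P$, put $o_j=\ell_{i_j}$ and plant the row $x_{i_j}=\sqrt{o_j}\,\mathbf e_j$. For $j\notin P$, put $o_j=0$. In both cases $1-o_j\ge b_j$.

Lay out the remaining rows in decreasing order as before. Cut the resulting interval into consecutive blocks of lengths $1-o_1,\dots,1-o_d$. Every planted row $i_k$ with $k<j$ has score above $b_j$. By (14), the remaining rows with score above $b_j$ have total length at most $\sum_{k<j}(1-o_k)$. So every row that meets block $j$ has score at most $b_j$.

Go through the rows lying entirely in block $j$, and assign them the vectors $\sqrt{\ell_i}\,\mathbf e_j$. Stop if the next assignment would bring the unassigned length $r_j$ of the block below $b_j$. At the end,
$$b_j\le r_j\le2b_j.$$
Indeed, either we stopped early, or only parts of at most two rows are left.

Let $R$ be the set of unassigned rows. Let $a_{ij}$ be the length of the overlap of row $i\in R$ with block $j$. The matrix $(a_{ij}/r_j)$ has column sums one. Its row sums are at most one, because $r_j\ge\ell_i$ whenever $a_{ij}>0$. It maps $r$ to $(\ell_i)_{i\in R}$. Hence $|R|\ge d$, and $(\ell_i)_{i\in R}$ is majorised by $r$ padded with zeros.

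By Horn's theorem, there is an $|R|\times d$ matrix $U$ with orthonormal columns such that $U\operatorname{diag}(r)U^\top$ has diagonal $(\ell_i)_{i\in R}$. Set $X_R=U\operatorname{diag}(r)^{1/2}$. Now $X^\top X=I$, and $X$ has profile $\ell$. The rows of $U$ have norm at most one, so every row that was not planted satisfies
$$\sum_jX_{ij}^2/b_j\le2.\tag{15}$$

Let $K=\{j\in P:i_j\notin S\}$ and $k=|K|$. We may assume that $k\ge1$ and that $X_S$ has rank $d$. The planted rows in $S$ vanish on the coordinates in $K$. So (15) gives $\sum_{j\in K}(W_S)_{jj}/b_j\le2d$. By Hadamard's inequality and the inequality of arithmetic and geometric means,
$$\det\big((W_S)_{KK}\big)\le(2d/k)^k\prod_{j\in K}b_j\le e^{2d/e}\prod_{j\in K}b_j.$$
Finally, we use (1) and the fact that $(W_S^{-1})_{KK}\succeq((W_S)_{KK})^{-1}$:
$$2^de^{\Delta(S)}\ge\frac{\det\big(W_S+\sum_{j\in K}o_j\mathbf e_j\mathbf e_j^\top\big)}{\det W_S}\ge\det\big((W_S^{-1})_{KK}\big)\prod_{j\in K}o_j\ge e^{-2d/e}\prod_{j\in K}\frac{o_j}{b_j}.$$
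Since $\log2+2/e<2$, the lemma follows. ∎

### C.2 Choosing the planted rows

Put $\theta=2d/s\le1/2$ and $\Lambda=\log(1+\theta n)$. Let $E=\{i:\ell_i\le\theta\}$. Fewer than $s/2$ rows lie outside $E$.

Take any $p\in[0,1]^n$ with $\sum_ip_i\le3s/2$. Let $p'$ equal $p$ on $E$ and one elsewhere, so that $\sum_ip'_i\le2s$. The function $h_{p'}(b(t))$ is nondecreasing in $t$, and its integral over $[0,d)$ is $\Psi(\ell,p')$. It is at most $\log(1+\theta/b(t))$. By (14) and Jensen's inequality, its integral over $[d-1,d)$ is at most $\Lambda$. Therefore
$$\sum_{j=1}^d\max_{i\in E}\,(1-p_i)\log^+\frac{\ell_i}{b_j}=\sum_{j=1}^dh_{p'}(b_j)\ge V:=\Psi^*(\ell,2s)-\Lambda.$$
By the minimax theorem for bilinear functions on polytopes, there are distributions $\nu_1,\dots,\nu_d$ on $E$ such that every such $p$ satisfies
$$\sum_{j=1}^d\mathbb E_{i\sim\nu_j}\Big[(1-p_i)\log^+\frac{\ell_i}{b_j}\Big]\ge V.\tag{16}$$

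Draw $i_j\sim\nu_j$ independently. Let $P$ consist of those $j$ for which $\ell_{i_j}>b_j$ and $i_j\notin\{i_1,\dots,i_{j-1}\}$. Let $X$ be the matrix given by Lemma C.1.

Fix a set $S$ with $|S|\le s$, and define
$$Z_j=\mathbf 1\big[i_j\notin S\cup\{i_1,\dots,i_{j-1}\}\big]\,\log^+(\ell_{i_j}/b_j).$$
The lemma gives $\Delta(S)\ge\sum_jZ_j-2d$, and (14) gives $0\le Z_j\le\Lambda$.

For each outcome of the draws, the set $S\cup\{i_1,\dots,i_d\}$ has at most $3s/2$ elements. Applying (16) to its indicator vector shows that, for every outcome,
$$\sum_j\mathbb E[Z_j\mid i_1,\dots,i_{j-1}]\ge V.$$
The differences $Z_j-\mathbb E[Z_j\mid i_1,\dots,i_{j-1}]$ are uncorrelated, and each has mean zero and variance at most $\Lambda^2/4$. By Chebyshev's inequality, with probability at least $0.99$,
$$\Delta(S)\ge V-5\sqrt d\,\Lambda-2d=\Psi^*(\ell,2s)-O(d+\sqrt d\,L).$$

Every matrix in this construction has profile $\ell$. The output of a score-based sampler is therefore independent of the draws. By averaging, there is one such matrix on which, with probability at least $0.99$, the sampler either exceeds its budget or has at least this gap. This proves the lower bound. ∎
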